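\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathabx}
\newcommand{\sect}[1]{\bigskip\begin{center}{\sc #1}\end{center}}
\newcommand{\st}[1]{\par\medskip{\sc #1}}
\newcommand{\pf}{\par\medskip{\it Proof.}\ }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}
\begin{center}
{\bf OPTIMAL DEPTH OF DECOMPOSITIONS\\ OF THE FREE ADDITIVE CONVOLUTION}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lenczewski expressed the free additive convolution $\mu\boxplus\nu$ of compactly supported probability measures through infinitely many boolean, monotone and orthogonal convolutions of $\mu$ and $\nu$. Cut at depth $m$, his boolean-orthogonal decomposition reproduces the first $2m$ moments. We ask how much is gained by allowing any finite formula in these three operations, with factors which are probability measures depending in an arbitrary way on $\mu$ alone or on $\nu$ alone. For measures on $[-1,1]$ and $m\geq 2$, we show that the best formula of depth $m$ reproduces exactly the first $2m+1$ moments. For centered measures on $[-1,1]$ the number is $2m+3$. The upper bounds hold already for two-point measures and require no regularity of the factors. They are caused by positivity: if the factors may be arbitrary distributions in the algebraic sense, any finite number of moments is reached at depth two. Even with such factors, however, no finite formula is exact for all compactly supported $\mu$ and $\nu$.
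\end{abstract}

\sect{1. Introduction}

The Fourier transform of a classical convolution $\mu*\nu$ is a product of two functions, one built from $\mu$ and the other from $\nu$. The boolean convolution $\mu\uplus\nu$ [16] and the monotone convolution $\mu\vartriangleright\nu$ [14] separate the two measures just as quickly, by one addition or one composition of transforms. The free additive convolution $\mu\boxplus\nu$ of Voiculescu [17] is different. Its $R$-transform is a sum, but to recover the measure one must invert a function in which $\mu$ and $\nu$ are already mixed.

Lenczewski [9] removed this inversion by means of the orthogonal convolution $\vdash$. For compactly supported measures he obtained the `complete' decompositions
\begin{align}
\mu\boxplus\nu&=\mu\vartriangleright(\nu\vdash(\mu\vdash(\nu\vdash\ldots))),\tag{1.1}\\
\mu\boxplus\nu&=(\mu\vdash(\nu\vdash(\mu\vdash\ldots)))\uplus(\nu\vdash(\mu\vdash(\nu\vdash\ldots))),\tag{1.2}
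\end{align}
in which every factor involves only one of the two measures. The price is that there are infinitely many factors. If both chains in (1.2) are cut after $m$ letters, the moments of orders $\leq 2m$ are correct [9, Lemmas 8.3 and 9.1].

These decompositions are related to the hierarchy of freeness [8] and to the fixed point description of subordination [4]. They have been carried over to graphs by Accardi, Lenczewski and Sa{\l}apata [2]. The convolutions involved were studied in several variables by Nica [15] and in the operator-valued setting by Liu [11]. Jekel and Liu [7] proved boolean-orthogonal decompositions for all convolutions defined by trees, and Davis, Jekel and Wang [5] removed the assumption of compact support. A decomposition of another kind, indexed by Motzkin paths, is given in [10]. We know of no earlier lower bound on the length of a general complete decomposition.

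In this paper we prove such a bound and show that it is attained. By a {\it complete formula} we mean a finite expression in $\uplus$, $\vartriangleright$ and $\vdash$ whose factors are compactly supported probability measures of the form $\Phi(\mu)$ or $\Psi(\nu)$. The maps $\Phi$ and $\Psi$ may change from factor to factor and are arbitrary. They need not even be measurable. The {\it depth} of the formula counts nested compositions of transforms, so boolean convolutions cost nothing. The formula has {\it order $n$} on a class of measures if it gives the correct moments of $\mu\boxplus\nu$ of orders $\leq n$ for all $\mu,\nu$ from that class.

This freedom can be used. For the centered Wigner measures $\gamma_s$ of variance $s$, for instance, there is an exact formula with three factors,
\begin{equation}
\gamma_s\boxplus\gamma_t=(\gamma_s\vdash\gamma_t^{\uplus 2})\uplus\gamma_t.\tag{1.3}
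\end{equation}
Our main result, Theorem 7.1, says that for general measures the gain over (1.2) is a single moment. Namely, for every $m\geq 2$, the largest order of a complete formula of depth $m$ is
\begin{equation}
\begin{array}{ll}
2m+1&\mbox{on the class of probability measures on $[-1,1]$,}\\
2m+3&\mbox{on the class of centered probability measures on $[-1,1]$.}
\end{array}\tag{1.4}
\end{equation}
For even $m$, the interval $[-1,1]$ can be replaced by arbitrary compact support. It follows that order $n$ requires at least $\lfloor n/2\rfloor$ factors, while (1.1) reaches it with $\lceil n/2\rceil+1$. In particular, no complete formula is exact, even on two-point measures.

The upper bounds are proved in three steps. First, a complete formula is replaced by a Jacobi matrix on a finite forest, with entries which depend separately on $\mu$ and $\nu$. Next, semialgebraic selection and a scaling limit make these entries linear in the parameters of two-point measures. Finally, positivity forces such a linear pencil to copy the alternating pattern of (1.2) level by level, until the forest runs out of levels.

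Positivity cannot be dispensed with. If the factors are allowed to be arbitrary unital functionals on ${\mathbb C}[X]$, every order is reached at depth two. We show by a separate argument that exact formulas still do not exist (Theorem 8.2). That argument adapts an idea used by Luo and Tsitsiklis [12] in Abelson's model of communication [1].

Notation is fixed in Section 2. In Section 3 we define complete formulas and represent them on forests. The formulas which attain (1.4) are constructed in Section 4. Linear pencils are studied in Section 5 and the scaling limit in Section 6. These results are combined in Section 7. Section 8 deals with factors which are not positive.

\sect{2. Preliminaries}

A {\it distribution} is a unital linear functional $\mu$ on ${\mathbb C}[X]$. Its Cauchy transform and $K$-transform are the formal series
$$
G_\mu(z)=\sum_{n\geq 0}\mu(X^n)z^{-n-1},\qquad
K_\mu(z)=z-\frac{1}{G_\mu(z)}=\sum_{n\geq 1}k_\mu(n)z^{1-n}.
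$$
The map $\mu\mapsto K_\mu$ is a bijection onto ${\mathbb C}[[1/z]]$. Two distributions have the same moments of orders $\leq n$ if and only if their $K$-transforms differ by $O(z^{-n})$. The boolean, orthogonal and monotone convolutions are given by
\begin{equation}
K_{\mu\uplus\nu}=K_\mu+K_\nu,\quad
K_{\mu\vdash\nu}(z)=K_\mu(z-K_\nu(z)),\quad
\mu\vartriangleright\nu=(\mu\vdash\nu)\uplus\nu.\tag{2.1}
\end{equation}

Let ${\cal M}_c$ be the class of compactly supported probability measures on ${\mathbb R}$. It is closed under these operations [9]. We write ${\cal P}$ for the probability measures on $[-1,1]$ and ${\cal T}$ for the two-point measures in ${\cal P}$. The subclasses of centered measures are denoted ${\cal M}_c^0$, ${\cal P}^0$ and ${\cal T}^0$. A distribution belongs to ${\cal M}_c$ if and only if
\begin{equation}
K_\mu(z)=k_\mu(1)+\int_{\mathbb R}\frac{\tau_\mu(dt)}{z-t},\tag{2.2}
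\end{equation}
where the mean $k_\mu(1)$ is real and $\tau_\mu$ is a finite positive measure with compact support [13,16]. In particular, for $c\geq 0$ the series $cK_\mu$ is the $K$-transform of a measure $\mu^{\uplus c}\in{\cal M}_c$.

For $\mu,\nu\in{\cal M}_c$, the s-free convolution $\mu\boxright\nu\in{\cal M}_c$ satisfies [9, Sections 8 and 9]
\begin{equation}
\mu\boxright\nu=\mu\vdash(\nu\boxright\mu),\qquad
\mu\boxplus\nu=(\mu\boxright\nu)\uplus(\nu\boxright\mu)=\mu\vartriangleright(\nu\boxright\mu).\tag{2.3}
\end{equation}
Let $\lambda_1,\lambda_2,\ldots$ be the alternating sequence $\mu,\nu,\mu,\ldots$, and put
$$
[\mu,\nu;\rho]_m=\lambda_1\vdash(\lambda_2\vdash(\ldots\vdash(\lambda_m\vdash\rho))),\qquad
[\mu,\nu]_m=[\mu,\nu;\delta_0]_m.
$$
Since $\lambda\vdash\delta_0=\lambda$, the chain $[\mu,\nu]_m$ has $m$ letters. It is denoted $\mu\vdash_{m-1}\nu$ in [9].

We shall use two standard facts about semialgebraic sets [6, Chapters 2, 3 and 6].

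\medskip
(S1) If $Z\subset{\mathbb R}^k\times{\mathbb R}^l$ is semialgebraic and $\Omega$ is its projection to ${\mathbb R}^k$, then $Z$ contains the graph of a semialgebraic map $\Omega\rightarrow{\mathbb R}^l$.

(S2) A semialgebraic function on an interval has limits in $[-\infty,\infty]$ at both ends. If it depends semialgebraically on parameters, so do the limits. Here $[-\infty,\infty]$ is identified with $[-1,1]$ by $t\mapsto t/\sqrt{1+t^2}$, and the function itself may take infinite values.

\sect{3. Complete formulas and forests}

{\sc Definition 3.1.} Let ${\cal C}\subset{\cal M}_c$. A {\it factor} is a function of $(\mu,\nu)\in{\cal C}\times{\cal C}$ of the form $\Phi(\mu)$ or $\Phi(\nu)$, where $\Phi:{\cal C}\rightarrow{\cal M}_c$ is any map. A {\it complete formula} $W$ on ${\cal C}$ is a finite expression built from factors by means of $\uplus$, $\vdash$ and $\vartriangleright$. Its {\it depth} $d(W)$ is $1$ for a factor, and
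$$
d(W\uplus W')=\max\{d(W),d(W')\},\quad
d(W\vdash W')=d(W\vartriangleright W')=d(W)+d(W').
$$
We say that $W$ has {\it order $n$} on ${\cal C}$ if $W(\mu,\nu)$ and $\mu\boxplus\nu$ have the same moments of orders $\leq n$ for all $\mu,\nu\in{\cal C}$.

\medskip
The depth is at most the number of factors, counted with repetitions. There is no restriction on the number of factors at a given depth.

\st{Example 3.1.} The approximant $[\mu,\nu]_m\uplus[\nu,\mu]_m$ has depth $m$, and the approximant $\mu\vartriangleright[\nu,\mu]_m$ has $m+1$ factors. Both have order $2m$ on ${\cal M}_c$, by (2.3) and [9, Lemma 8.3] or Lemma 4.1 below.

\st{Example 3.2.} We have $2K_{\gamma_s}(z)=z-\sqrt{z^2-4s}$, and hence $z-K_{\gamma_t^{\uplus 2}}(z)=\sqrt{z^2-4t}$. Twice the $K$-transform of the right-hand side of (1.3) is therefore
$$
\sqrt{z^2-4t}-\sqrt{z^2-4t-4s}+z-\sqrt{z^2-4t}=2K_{\gamma_{s+t}}(z).
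$$
This proves (1.3), which is a restatement of the monotone stability of the arcsine law.

\st{Remark 3.1.} With arbitrary factors, approximation in the weak topology is trivial, and this is why accuracy is measured by moments. Indeed, take a finite net $\mu_1,\ldots,\mu_k$ in ${\cal P}^0$. Put $\Phi(\mu)=\delta_{jL}$ if $\mu_j$ is the first element of the net nearest to $\mu$, and let $K_{\Psi(\nu)}(z)=\sum_l K_{\mu_l\boxplus\nu}(z+lL)$. Then $\Psi(\nu)\vdash\Phi(\mu)$ tends weakly to $\mu_j\boxplus\nu$ as $L\rightarrow\infty$, for all $\mu,\nu\in{\cal P}^0$.

\medskip
By a {\it forest} we understand a disjoint union of rooted trees. The level of a vertex $v$ is denoted $|v|$, and the roots have level $1$. The {\it height} is the largest level. We write $\ch(v)$ for the set of children of $v$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. The next statement is a form of the correspondence between convolutions and trees in [7].

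\st{Proposition 3.1.} {\it For every complete formula $W$ there is a finite forest of height at most $d(W)$, with vertices labelled by factors $\rho_v$ of $W$, such that}
\begin{equation}
K_W=\sum_{|v|=1}K_v,\qquad K_v(z)=K_{\rho_v}\Big(z-\sum_{u\in\ch(v)}K_u(z)\Big).\tag{3.1}
\end{equation}

\pf A factor corresponds to a single vertex, and $W\uplus W'$ to the disjoint union of the two forests. For $W\vdash W'$, attach a copy of the forest of $W'$ below every vertex of the forest of $W$. By induction from the leaves, this replaces each of the old series $K_v(z)$ by $K_v(z-K_{W'}(z))$, and the heights add. The case of $\vartriangleright$ follows from (2.1). \epf

{\sc Definition 3.2.} Let every vertex of a forest $T$ carry a {\it weight} $r_v\geq 0$ and a {\it potential} $p_v\in{\mathbb R}$. The associated {\it Jacobi pair} $(J,e)$ consists of the symmetric matrix on $\ell^2(T)$ and the vector given by
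$$
J_{vv}=p_v,\qquad J_{uv}=J_{vu}=r_u\;\;\mbox{for $u\in\ch(v)$},\qquad e=\sum_{|v|=1}r_v1_v.
$$
All other entries are zero, and $(1_v)$ is the standard basis.

\medskip
The vector $J^ie$ is supported on the levels $\leq i+1$. Counting walks, we obtain, for $|v|=l$,
\begin{equation}
(J^{l-1}e)(v)=w_v,\qquad (J^le)(v)=w_v\sum_{u\preceq v}p_u,\qquad\mbox{where}\;\; w_v=\prod_{u\preceq v}r_u.\tag{3.2}
\end{equation}
Moreover, the Schur complement formula gives
\begin{equation}
\langle(z-J)^{-1}e,e\rangle=\sum_{|v|=1}L_v(z),\qquad
L_v(z)=\frac{r_v^2}{z-p_v-\sum_{u\in\ch(v)}L_u(z)}.\tag{3.3}
\end{equation}

\st{Proposition 3.2.} {\it Let $W$ be a complete formula of depth at most $m$, and let $n\geq 2$. There are a finite forest $T$ of height at most $m$ and Jacobi pairs $(J,e)$ on $T$, depending on $(\mu,\nu)$, such that

(i) every weight is a function of $\mu$ alone or of $\nu$ alone,

(ii) every potential has the form $p_v=p_v'(\mu)+p_v''(\nu)$, and one of the two summands vanishes identically if $|v|=m$,

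(iii) $k_{W(\mu,\nu)}(i+2)=\langle J^ie,e\rangle$ for $0\leq i\leq n-2$.}

\pf Start from (3.1). By (2.2) and Gauss quadrature [3], we can write
$$
K_{\rho_v}(z)=k_{\rho_v}(1)+\sum_{j=1}^n\frac{r_{v,j}^2}{z-t_{v,j}}+O(z^{-n}),
$$
where $r_{v,j}\geq 0$ and $t_{v,j}\in{\mathbb R}$ depend only on $\rho_v$. Dropping the error terms changes $K_W$ by $O(z^{-n})$. Working from the leaves to the roots, replace $v$ by $n$ siblings, each of which carries a copy of everything already constructed below $v$. Give the $j$-th sibling the weight $r_{v,j}$ and the potential $t_{v,j}+\sum_{u\in\ch(v)}k_{\rho_u}(1)$, where $u$ runs over the original children of $v$. Then (3.1) becomes (3.3), up to an additive constant in $K_W$. This gives (iii). Properties (i) and (ii) hold by construction, since a vertex of level $m$ has no children. \epf

{\sc Example 3.3.} For $a>0$ and $\alpha,x\in{\mathbb R}$, let $\mu_{a,\alpha,x}$ be the two-point measure with $K$-transform
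$$
x+\frac{a^2}{z-x-\alpha}.
$$
Its mean is $x$, and it belongs to ${\cal T}$ if $a,|\alpha|,|x|<1/3$. Let $(J_*,e_*)$, depending on $(a,\alpha,b,\beta)$, be the Jacobi pair on the forest which consists of two infinite rays. The first ray has weights $a,b,a,\ldots$ and potentials $\alpha,\beta,\alpha,\ldots$, and the second has weights $b,a,b,\ldots$ and potentials $\beta,\alpha,\beta,\ldots$ Comparing (2.3) with (3.3), we get
\begin{equation}
k_{\mu\boxplus\nu}(i+2)=\langle(J_*+x+y)^ie_*,e_*\rangle,\qquad i\geq 0,\tag{3.4}
\end{equation}
for $\mu=\mu_{a,\alpha,x}$ and $\nu=\mu_{b,\beta,y}$.

\sect{4. Improved approximants}

In this section $\kappa=0$ refers to general measures and $\kappa=1$ to centered ones. In both cases the $K$-transforms are $O(z^{-\kappa})$.

\st{Lemma 4.1.} {\it Let $\mu,\nu,\rho\in{\cal M}_c$, all three being centered if $\kappa=1$. Then}
$$
K_{[\mu,\nu;\rho]_m}=K_{\mu\boxright\nu}+\Pi\cdot(K_\rho-K_{\lambda_{m+1}})+O(z^{-2m-1-2\kappa}),
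$$
{\it where $\Pi=\prod_{j=1}^m(-K_{\lambda_j}')=O(z^{-2m})$.}

\pf If $f$ and $g$ are $O(z^{-\kappa})$, then (2.2) gives
\begin{align*}
K_\lambda(z-f)-K_\lambda(z-g)&=(f-g)\int\frac{\tau_\lambda(dt)}{(z-f-t)(z-g-t)}\\
&=(f-g)\left(-K_\lambda'(z)+O(z^{-3-\kappa})\right).\tag{4.1}
\end{align*}
By (2.3), $\mu\boxright\nu=[\mu,\nu;\sigma]_m$, where $\sigma=\lambda_{m+1}\boxright\lambda_m$. Applying (4.1) $m$ times, we obtain
$$
K_{[\mu,\nu;\rho]_m}-K_{\mu\boxright\nu}=(K_\rho-K_\sigma)\left(\Pi+O(z^{-2m-1-\kappa})\right).
$$
It remains to note that $K_\rho-K_\sigma=O(z^{-\kappa})$, that $K_\sigma=K_{\lambda_{m+1}}+O(z^{-2-\kappa})$ by (4.1), and that $2+\kappa\geq 1+2\kappa$. \epf

For even $m$ it suffices to repeat the last letter of each chain. The errors of the two chains then cancel.

\st{Proposition 4.2.} {\it For even $m$, the expression $[\mu,\nu;\nu]_m\uplus[\nu,\mu;\mu]_m$ is a complete formula of depth $m$. It has order $2m+1$ on ${\cal M}_c$ and order $2m+3$ on ${\cal M}_c^0$.}

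\pf The chains end with $\nu\vdash\nu$ and $\mu\vdash\mu$, and we regard each of these measures as a single factor. Since $m$ is even, both chains have the same product $\Pi$. The error terms $\Pi\cdot(K_\nu-K_\mu)$ and $\Pi\cdot(K_\mu-K_\nu)$ of Lemma 4.1 add up to zero. \epf

If the supports lie in a fixed interval, each chain can be corrected separately, whatever the parity of $m$.

\st{Proposition 4.3.} {\it Let $m\geq 2$. There is a complete formula of depth $m$ on ${\cal P}$ whose moments of orders $\leq 2m+1$ are those of $\mu\boxright\nu$. The same holds on ${\cal P}^0$ with $2m+3$ in place of $2m+1$.}

\pf We first choose fixed measures $\rho_j$, centered if $\kappa=1$, and coefficients $c_j(\mu)\geq 0$ with sum $1$, such that
$$
\sum_jc_j(\mu)K_{\rho_j}=K_\mu+O(z^{-1-2\kappa}).
$$
For $\kappa=0$ take $\rho_\pm=\delta_{\pm1}$ and $c_\pm=(1\pm\mu(X))/2$. For $\kappa=1$ take $\rho_0=\delta_0$, $K_{\rho_\pm}(z)=1/(z\mp1)$ and
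$$
c_0=1-\mu(X^2),\qquad c_\pm=\tfrac12\left(\mu(X^2)\pm\mu(X^3)\right).
$$
The coefficients are nonnegative because $\mu$ is supported in $[-1,1]$. Now let
$$
W_2(\mu,\nu)=\biguplus_j\left(\mu^{\uplus c_j(\mu)}\vdash(\nu\vdash\rho_j)\right).
$$
This is a formula of depth two with factors $\mu^{\uplus c_j(\mu)}$ and $\nu\vdash\rho_j$. Its $K$-transform is $\sum_jc_j(\mu)K_{[\mu,\nu;\rho_j]_2}$, which equals $K_{\mu\boxright\nu}+O(z^{-5-2\kappa})$ by Lemma 4.1. Put $W_{m+1}(\mu,\nu)=\mu\vdash W_m(\nu,\mu)$. By (2.3) and (4.1), each such step gains two moments. \epf

\sect{5. Linear pencils}

{\sc Definition 5.1.} A {\it linear pencil} is a family of Jacobi pairs $(J,e)$ on a fixed finite forest, indexed by $a,b>0$ and $\alpha,\beta\in{\mathbb R}$, with the following two properties. Every weight is a positive constant multiple of $a$ or of $b$. Every potential is a linear form in $(a,\alpha,b,\beta)$. The pencil is {\it $h$-admissible} if the forest has height at most $h$ and, for all values of the parameters,
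\begin{equation}
\langle J^ie,e\rangle=\langle J_*^ie_*,e_*\rangle\;\;\;(0\leq i\leq 2h+1),\qquad
\langle J^{2h+2}e,e\rangle\leq\langle J_*^{2h+2}e_*,e_*\rangle.\tag{5.1}
\end{equation}

We shall prove that such pencils do not exist. For $h=0$ the forest is empty and (5.1) fails for $i=0$. In the three lemmas below, $(J,e)$ is an $h$-admissible pencil with $h\geq 1$. By (5.1), every real polynomial $f$ of degree $\leq h+1$ satisfies
\begin{equation}
\|f(J)e\|\leq\|f(J_*)e_*\|.\tag{5.2}
\end{equation}

From now on, $(M,e)$ denotes the pair with parameters $(a,0,b,0)$, and $r_v$, $w_v$ refer to this pair. At the parameters $(\varepsilon a,1,\varepsilon b,-1)$ the vector is $\varepsilon e$ and the matrix is
$$
J_\varepsilon=\chi+\varepsilon M,
$$
where $\chi$ is a constant diagonal matrix with entries $\chi_v$. We define $M_*$, $\chi_*$ and $J_{*\varepsilon}$ in the same way. Then $\chi_*^2=1$ and $\chi_*$ anticommutes with $M_*$, so that
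\begin{equation}
J_{*\varepsilon}^2-1=\varepsilon^2M_*^2.\tag{5.3}
\end{equation}

\st{Lemma 5.1.} {\it We have $\chi_v=\pm1$ for all $v$, with opposite signs at adjacent vertices. The diagonal of $M$ vanishes, except possibly on level $h$ when $h$ is even. Moreover,}
\begin{equation}
(J_\varepsilon^2-1)^ie=\varepsilon^{2i}M^{2i}e\qquad\mbox{\it for}\;\;2i\leq h+1.\tag{5.4}
\end{equation}

\pf Put $S=\chi M+M\chi$. Thus $S_{uv}=(\chi_u+\chi_v)M_{uv}$ and
$$
J_\varepsilon^2-1=(\chi^2-1)+\varepsilon S+\varepsilon^2M^2.
$$
We prove the following statement by induction on $j$, for $2j\leq h+1$:
$$
(I_j)\qquad \chi_v^2=1\;\;\mbox{for $|v|\leq 2j$},\qquad S1_v=0\;\;\mbox{for $|v|\leq 2j-1$}.
$$
Statement $(I_0)$ is empty. Statement $(I_j)$ implies that $M_{vv}=0$ for $|v|\leq 2j-1$. It also implies (5.4) for $i\leq j$, since $M^{2i-2}e$ is supported on the levels $\leq 2i-1$.

Assume $(I_j)$, let $2j+2\leq h+1$ and put $\zeta=M^{2j}e$. We apply (5.2) to $f(t)=(t^2-1)^{j+1}$ and use (5.3). This gives
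$$
\|(\chi^2-1)\zeta+\varepsilon S\zeta+\varepsilon^2M^2\zeta\|\leq\varepsilon^2\|M_*^{2j+2}e_*\|
$$
for all $\varepsilon>0$. Hence $(\chi^2-1)\zeta=0$ and $S\zeta=0$. By (3.2), we have $\zeta(v)=w_v>0$ on level $2j+1$ and $\zeta(v)=w_vM_{vv}$ on level $2j$. The first equation thus gives $\chi_v^2=1$ on level $2j+1$. The second equation, at a vertex $v$ of level $2j$, reads
$$
0=\chi_v(S\zeta)(v)=w_v\Big(2M_{vv}^2+\sum_{u\in\ch(v)}(1+\chi_u\chi_v)r_u^2\Big).
$$
All terms are nonnegative, so they vanish and $S1_v=0$. Next, let $|v|=2j+1$ and $u\in\ch(v)$. The equations $(S\zeta)(v)=0$ and $(S\zeta)(u)=0$ now reduce to $S_{vv}w_v=0$ and $S_{uv}w_v=0$. Therefore $S1_v=0$ and $\chi_u=-\chi_v$, which proves $(I_{j+1})$.

The lemma follows from $(I_j)$ with $j=\lfloor(h+1)/2\rfloor$. \epf

Write $M=N+D$, where $D$ is the diagonal part. Split the forest into $T^+$ and $T^-$ according to the sign of $\chi$ at the roots. For $l\geq 0$ put
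$$
e_l^\pm=\sum_{v\in T^\pm,\;|v|=l+1}w_v1_v,\qquad e^\pm=e_0^\pm,\qquad \Delta^\pm=\|De_{h-1}^\pm\|^2.
$$
Thus $e=e^++e^-$, and $\Delta^\pm=0$ if $h$ is odd. Similarly, $e_*=e_*^++e_*^-$, where the plus sign refers to the first ray. The next lemma compares each half of the forest with one ray.

\st{Lemma 5.2.} {\it We have $\|N^le^\pm\|=\|M_*^le_*^\pm\|$ for $l\leq h-1$, and}
$$
\|N^he^\pm\|^2+\Delta^\mp=\|M_*^he_*^\pm\|^2.
$$

\pf Let $l\leq h$ and write $l=i+j$, where $2i,2j\leq h+1$. The polynomial $\frac12(1\pm t)(t^2-1)^l$ has degree at most $2h+1$, so by (5.1) it has the same expectation for $(J_\varepsilon,e)$ and for $(J_{*\varepsilon},e_*)$. Use (5.3) and (5.4), divide by $\varepsilon^{2l}$ and let $\varepsilon\rightarrow0$. With the projections $P^\pm=\frac12(1\pm\chi)$, the result is
$$
\langle P^\pm M^{2i}e,M^{2j}e\rangle=\|M_*^le_*^\pm\|^2.
$$
By Lemma 5.1, $P^\pm$ commutes with $N^2$, and so $\langle P^\pm N^{2i}e,N^{2j}e\rangle=\|N^le^\pm\|^2$. Further, $M^{2i}e=N^{2i}e$ unless $2i=h$, in which case
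$$
M^he=N^he+De_{h-1}^++De_{h-1}^-.
$$
The last two vectors are supported on the even level $h$, and all $N^{2j}e$ are supported on odd levels. Hence the last two vectors contribute only if $2i=2j=h$. Their contribution is then $\Delta^\mp$, because $\chi=\pm1$ on the even levels of $T^\mp$. \epf

Let $(\omega_l^+)_{l\geq 0}$ be the sequence $a^2,b^2,a^2,\ldots$, and let $(\omega_l^-)_{l\geq 0}$ be $b^2,a^2,b^2,\ldots$ The monic orthogonal polynomials of the two rays are given by $Q_0^\pm=1$, $Q_1^\pm=t$ and $Q_{l+1}^\pm=tQ_l^\pm-\omega_l^\pm Q_{l-1}^\pm$. They satisfy
\begin{equation}
\|Q_l^\pm(M_*)e_*^\pm\|^2=\omega_0^\pm\omega_1^\pm\cdots\omega_l^\pm.\tag{5.5}
\end{equation}

\st{Lemma 5.3.} {\it For $l\leq h-1$ we have $Q_l^\pm(N)e^\pm=e_l^\pm$ and $\|e_l^\pm\|^2=\omega_0^\pm\cdots\omega_l^\pm$. Moreover, $Q_h^\pm(N)e^\pm=0$ and $\Delta^\mp=\omega_0^\pm\cdots\omega_h^\pm$.}

\pf Fix a sign and omit it from the notation, writing $\Delta$ for $\Delta^\mp$. The polynomial $Q_l^2$ is even and monic. Hence Lemma 5.2 and (5.5) give
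\begin{equation}
\|Q_l(N)e_0\|^2=\omega_0\cdots\omega_l\;\;\;(l\leq h-1),\qquad
\|Q_h(N)e_0\|^2=\omega_0\cdots\omega_h-\Delta.\tag{5.6}
\end{equation}
These are identities in $a,b>0$. We show by induction on $l\leq h-1$ that $Q_l(N)e_0=e_l$ and that every $r_v^2$ on level $l+1$ of the chosen half is a constant multiple of $\omega_l$. For $l=0$ this follows from $\|e_0\|^2=\omega_0$.

Let $1\leq l\leq h$ and assume the claim for all smaller indices. The recurrence gives $Q_l(N)e_0=e_l+g$. Here $g=0$ if $l=1$, and otherwise $g$ is supported on level $l-1$, with
$$
g(v)=\Big(\sum_{u\in\ch(v)}r_u^2-\omega_{l-1}\Big)w_v.
$$
Since $\{\omega_{l-1},\omega_l\}=\{a^2,b^2\}$, there are constants $C,C',C''\geq 0$ such that
$$
\|g\|^2=\omega_0\cdots\omega_{l-1}\cdot C\omega_{l-1},\qquad
\|e_l\|^2=\omega_0\cdots\omega_{l-1}\left(C'\omega_{l-1}+C''\omega_l\right).
$$
The constant $C'$ collects the vertices of level $l+1$ for which $r_v^2$ is a multiple of $\omega_{l-1}$. If $l\leq h-1$, then (5.6) gives $(C+C')\omega_{l-1}+C''\omega_l=\omega_l$. Thus $C=C'=0$, which is the claim for $l$.

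If $l=h$, then $e_h=0$ because there is no level $h+1$, and (5.6) gives
$$
\Delta=\omega_0\cdots\omega_{h-1}\left(\omega_h-C\omega_{h-1}\right).
$$
Since $\Delta\geq 0$ for all $a,b>0$, we must have $C=0$. This proves the last two assertions. \epf

{\sc Theorem 5.4.} {\it There is no $h$-admissible linear pencil for any $h\geq 0$.}

\pf Suppose that there is one, so that $h\geq 1$. By Lemma 5.3, $\Delta^\pm>0$. Hence $h$ is even, and
$$
\|e_{h-1}^-\|^2=(ab)^h,\qquad \Delta^-=\omega_0^+\cdots\omega_h^+=(ab)^ha^2.
$$
Since $D$ is supported on level $h$, the same lemma gives $Q_{h-1}^-(M)e^-=e_{h-1}^-$ and $Q_h^-(M)e^-=De_{h-1}^-$. We have $\omega_h^-=b^2$, and so the recurrence yields
$$
\langle Q_{h+1}^-(M)e^-,e_{h-1}^-\rangle=\Delta^--b^2\|e_{h-1}^-\|^2=(ab)^h(a^2-b^2).
$$
The subspaces $\ell^2(T^\pm)$ are invariant under $M$. By the Cauchy-Schwarz inequality,
$$
\|Q_{h+1}^-(M)e\|^2\geq(ab)^h(a^2-b^2)^2.
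$$
On the other hand, $Q_{h+1}^\pm$ is the characteristic polynomial of a path whose edges have squared weights $\omega_1^\pm,\ldots,\omega_h^\pm$. For even $h$ these two paths are mirror images, so $Q_{h+1}^+=Q_{h+1}^-$. Thus (5.5) gives $\|Q_{h+1}^-(M_*)e_*\|^2=2(ab)^{h+2}$. Inequality (5.2) now implies $(a^2-b^2)^2\leq 2a^2b^2$, which is false for $a=2$ and $b=1$. \epf

\sect{6. Scaling limits}

We now pass from arbitrary factors to linear pencils. Let $W$ be a complete formula of depth at most $m$. We treat two cases together:

\medskip
(A) $W$ has order $2m+2$ on ${\cal T}$, and $h=m-1$,

(B) $W$ has order $2m+4$ on ${\cal T}^0$, and $h=m$.

\medskip\noindent
In both cases the order is $2h+4$ and $m\leq h+1$. Let $\Omega$ be the set of triples $(a,\alpha,x)$ with $a>0$ and $a,|\alpha|,|x|<1/3$, where $x=0$ in case (B). Apply Proposition 3.2 with $n=2h+4$ to the measures of Example 3.3. We obtain Jacobi pairs $(J,e)$ indexed by $\xi=(a,\alpha,x)\in\Omega$ and $\eta=(b,\beta,y)\in\Omega$. By (3.4),
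\begin{equation}
\langle J^ie,e\rangle=\langle(J_*+x+y)^ie_*,e_*\rangle,\qquad 0\leq i\leq 2h+2.\tag{6.1}
\end{equation}

\st{Lemma 6.1.} {\it The weights and the functions $p_v'$, $p_v''$ can be replaced by semialgebraic functions on $\Omega$, in such a way that (6.1) and properties (i) and (ii) of Proposition 3.2 are preserved.}

\pf Let the vector $A(\xi)$ list all $p_v'$ and the weights which are functions of $\xi$. Let $B(\eta)$ list all $p_v''$ and the remaining weights. Equations (6.1) say that certain real polynomials vanish on the product of the graphs of $A$ and $B$. Let $Z_A$ and $Z_B$ be the real Zariski closures of these graphs. Fixing a point of the graph of $B$, and then a point of $Z_A$, we see that the polynomials vanish on $Z_A\times Z_B$.

The part of $Z_A$ on which $\xi\in\Omega$ and the weights are nonnegative is semialgebraic. It projects onto $\Omega$, since it contains the graph of $A$. By (S1) it contains the graph of a semialgebraic map, which we take in place of $A$. We treat $B$ in the same way. A coordinate which vanishes on a graph vanishes on its closure, so (ii) is preserved. \epf

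For a semialgebraic function $f(\varepsilon,c,x,y)$, defined for each $(c,x,y)$ when $\varepsilon>0$ is small enough, put
$$
\Lim f=\lim_{y\rightarrow\infty}\;\lim_{x\rightarrow\infty}\;\lim_{c\rightarrow\infty}\;\lim_{\varepsilon\rightarrow0^+}f\;\in[-\infty,\infty].
$$
In case (B) we set $x=y=0$ and omit the two outer limits. The limit exists by (S2). It is unchanged by the substitutions
\begin{equation}
c\mapsto c+t\quad(t\in{\mathbb R}),\qquad
(\varepsilon,c,x,y)\mapsto(s\varepsilon,c/s,x/s,y/s)\quad(s>0).\tag{6.2}
\end{equation}
For finitely many such functions there is a common sequence of points along which each $f$ tends to $\Lim f$. To obtain it, choose $y,x,c,\varepsilon$ in this order.

\st{Proposition 6.2.} {\it In either of the cases (A) and (B), there is an $h$-admissible linear pencil.}

\pf Take the semialgebraic data of Lemma 6.1. For fixed $a,b>0$ and $\alpha,\beta\in{\mathbb R}$, evaluate $(J,e)$ at
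$$
\xi=\varepsilon(a,\alpha+c,x),\qquad \eta=\varepsilon(b,\beta+c,y).
$$
Put $\widetilde J=J/\varepsilon-(c+x+y)$ and $\widetilde e=e/\varepsilon$. This is a Jacobi pair with weights $\widetilde r_v=r_v/\varepsilon$ and potentials $\widetilde p_v=p_v/\varepsilon-c-x-y$. By (6.1),
\begin{equation}
\langle\widetilde J^{\,i}\widetilde e,\widetilde e\,\rangle=\langle J_*^ie_*,e_*\rangle,\qquad 0\leq i\leq 2h+2.\tag{6.3}
\end{equation}
The right-hand side is taken at $(a,\alpha,b,\beta)$ and does not depend on $(\varepsilon,c,x,y)$.

\medskip
{\it Step 1. The limiting forest.} By (6.2), $\Lim\widetilde r_v$ equals $C_va$ or $C_vb$, with a constant $C_v\in[0,\infty]$. Call $v$ {\it active} if $C_u>0$ for all $u\preceq v$. The active vertices form a forest $T_0$ which does not depend on $(a,\alpha,b,\beta)$.

By (6.3), the vectors $\widetilde J^{\,l}\widetilde e$ are bounded for $l\leq h+1$. All levels are at most $h+1$. Hence (3.2) and induction on $|v|$ show that $\Lim\widetilde r_v$ and $\Lim\widetilde p_v$ are finite for every active $v$.

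In case (A), let $|v|=m$. Then $p_v$ does not depend on $x$, or it does not depend on $y$. Since $\widetilde p_v$ contains the term $-x-y$, the limit $\Lim\widetilde p_v$ is infinite, and $v$ is not active. Thus $T_0$ has height at most $h$ in both cases.

\medskip
{\it Step 2. Linearity of the potentials.} Let $v$ be active and put $P(a,\alpha,b,\beta)=\Lim\widetilde p_v$. This is the sum of a function of $(a,\alpha)$ and a function of $(b,\beta)$, since the vanishing of mixed differences passes to finite limits. By (6.2), $P$ is positively homogeneous of degree one and
$$
P(a,\alpha+t,b,\beta+t)=P(a,\alpha,b,\beta)+t.
$$
The increment $P(a,\alpha+t,b,\beta)-P(a,\alpha,b,\beta)$ does not depend on $(b,\beta)$. By the last identity it equals $t$ minus an increment in $\beta$, so it does not depend on $(a,\alpha)$ either. As a function of $t$ it is therefore additive and positively homogeneous, hence linear. The same holds for increments in $\beta$.

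Next, $E(a)=P(a,0,b,0)-P(1,0,b,0)$ does not depend on $b$, and homogeneity gives $E(sa)=E(s)+sE(a)$. Computing $E(2a)$ in two ways, we get
$$
E(2)+2E(a)=E(a)+aE(2).
$$
Thus $E$ is affine, and the same argument applies to $b$. Consequently $P$ is affine. Being homogeneous, it is linear. The limits therefore define a linear pencil $(J_0,e_0)$ on $T_0$.

\medskip
{\it Step 3. The moments.} Fix $(a,\alpha,b,\beta)$ and take a sequence along which all $\widetilde r_v$ and $\widetilde p_v$ tend to their limits. If $u$ is not active, and $u$ is a root or has an active parent, then $C_u=0$. Hence $\widetilde e\rightarrow e_0\oplus0$ and
$$
\|\widetilde J-J_0\oplus\widetilde J_1\|\rightarrow0,
$$
where $\widetilde J_1$ is the block of $\widetilde J$ on the inactive vertices. These blocks need not stay bounded, but they are symmetric, so the resolvent identity gives
$$
\langle(z-\widetilde J)^{-1}\widetilde e,\widetilde e\,\rangle\rightarrow\langle(z-J_0)^{-1}e_0,e_0\rangle,\qquad\Im z>0.
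$$
The total masses converge too, and so the spectral measures of $(\widetilde J,\widetilde e\,)$ converge weakly to that of $(J_0,e_0)$. Their moments of order $2h+2$ are constant by (6.3). Thus the lower moments pass to the limit by uniform integrability, and the moment of order $2h+2$ cannot increase in the limit. This is (5.1). \epf

\sect{7. The optimal order}

{\sc Theorem 7.1.} {\it Consider complete formulas of depth at most $m$, where $m\geq 1$.

(i) None of them has order $2m+2$ on ${\cal T}$, and none has order $2m+4$ on ${\cal T}^0$.

(ii) If $m\geq 2$, their largest order is $2m+1$ on ${\cal P}$ and $2m+3$ on ${\cal P}^0$.

(iii) If $m$ is even, their largest order is $2m+1$ on ${\cal M}_c$ and $2m+3$ on ${\cal M}_c^0$.

\noindent
Statements (i) and (ii) remain true if $\mu\boxplus\nu$ is replaced by $\mu\boxright\nu$ in the definition of the order.}

\pf Statement (i) follows from Proposition 6.2 and Theorem 5.4. It gives the upper bounds in (ii) and (iii) by restriction to two-point measures. Proposition 4.2 completes the proof of (iii).

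If $W$ reproduces the first $n$ moments of $\mu\boxright\nu$, then $W(\mu,\nu)\uplus W(\nu,\mu)$ has the same depth and reproduces the first $n$ moments of $\mu\boxplus\nu$, by (2.3). This carries the upper bounds from $\boxplus$ to $\boxright$, and the formulas of Proposition 4.3 from $\boxright$ to $\boxplus$. \epf

{\sc Corollary 7.2.} {\it The least number of factors in a complete formula of order $n$ on ${\cal M}_c$, ${\cal P}$ or ${\cal T}$ lies between $\lfloor n/2\rfloor$ and $\lceil n/2\rceil+1$. No complete formula equals $\mu\boxplus\nu$ for all $\mu,\nu\in{\cal T}^0$.}

\pf The number of factors is at least the depth. Apply Theorem 7.1(i) and Example 3.1. \epf

{\sc Remark 7.1.} The upper bounds use only the representation (3.1). They remain valid if fixed boolean powers and dilations of subformulas are allowed at no cost in depth. Indeed, a boolean power can be absorbed into the factors at the roots, and a dilation into all factors. The bounds also cover the convolutions associated with finite trees, since these are finite expressions in $\uplus$ and $\vdash$ [7, Proposition 6.8].

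\st{Remark 7.2.} For odd $m\geq 3$, our construction uses a common bound on the supports. On the whole of ${\cal M}_c$ we have only shown that the largest order is then $2m$ or $2m+1$.

\sect{8. Factors without positivity}

The operations (2.1) make sense for all distributions. By an {\it algebraic formula} we understand an expression as in Definition 3.1 whose factors take values in the set of all distributions. Proposition 3.1 remains valid for such formulas, but Theorem 7.1 does not.

\st{Proposition 8.1.} {\it For every $n$ there is an algebraic formula of depth at most two which has order $n$ on ${\cal M}_c$.}

\pf The formula $\mu\uplus\nu$ has order $2$. Suppose that $W$ has order $n\geq 2$ and that the coefficients of $K_W$ are polynomials in the moments of $\mu$ and $\nu$. The coefficient of $z^{-n}$ in $K_{\mu\boxplus\nu}-K_W$ is then a finite sum of products $f(\mu)g(\nu)$ of polynomials in the moments. For each product define factors by
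$$
K_{\Phi^\pm(\mu)}(z)=\pm\frac{f(\mu)}{n-1}\,z^{1-n},\qquad K_{\Psi(\nu)}(z)=g(\nu).
$$
The $K$-transform of $(\Phi^+(\mu)\vdash\Psi(\nu))\uplus\Phi^-(\mu)$ is $f(\mu)g(\nu)z^{-n}+O(z^{-n-1})$, again with polynomial coefficients. The boolean convolution of $W$ with all these terms has order $n+1$. \epf

Nevertheless, finitely many factors never suffice for all orders at once. We think of the series $K_v$ in (3.1) as messages exchanged by two parties who know $\mu$ and $\nu$, respectively. In the spirit of [12], we examine the first message after which the answer is determined.

\st{Theorem 8.2.} {\it No algebraic formula equals $\mu\boxplus\nu$ for all $\mu,\nu\in{\cal M}_c$.}

\pf Suppose that $W$ does, and that its forest in Proposition 3.1 has $s$ vertices. Fix $d>s$ and put $R_j(t)=j/(1-jt)$ for $1\leq j\leq d$. For $x\in U=(0,\infty)^d$, let $\pi_x\in{\cal M}_c$ be the free convolution of free Poisson laws which has $R$-transform $\sum_jx_jR_j$ [18]. The Cauchy transform $G$ of $W(\pi_x,\pi_y)=\pi_{x+y}$ satisfies
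\begin{equation}
\frac1G+\sum_{j=1}^d(x_j+y_j)R_j(G)=z.\tag{8.1}
\end{equation}

\medskip
{\it Step 1. Derivations.} The factors need not be differentiable, so we pass to a generic point. Let ${\cal A}$ be the algebra of all complex functions on $U$. Its localization at the nonzero polynomials is a nonzero ring. Dividing this ring by a maximal ideal, we get a homomorphism from ${\cal A}$ to a field ${\mathbb F}_0\supset{\mathbb C}(x_1,\ldots,x_d)$. The derivations $\partial_j=\partial/\partial x_j$ extend to ${\mathbb F}_0$, since the characteristic is zero.

The ring ${\mathbb F}_0\otimes_{\mathbb C}{\mathbb F}_0$ is a domain because ${\mathbb C}$ is algebraically closed. Let ${\mathbb F}$ be its field of fractions and let ${\mathbb K}={\mathbb F}((1/z))$. The derivations $X_j=\partial_j\otimes1$ and $Y_j=1\otimes\partial_j$ act on ${\mathbb K}$ coefficientwise. For $f\in{\mathbb K}$ write
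$$
\nabla f=\left((X_jf)_j,(Y_jf)_j\right)\in{\mathbb K}^d\oplus{\mathbb K}^d.
$$
The algebra ${\cal A}\otimes{\cal A}$ embeds in the functions on $U\times U$. Hence (3.1) and (8.1) hold for series with coefficients in ${\cal A}\otimes{\cal A}$, and therefore also in ${\mathbb K}$.

\medskip
{\it Step 2. The flag of messages.} Number the vertices $1,\ldots,s$ so that children precede their parents. Write $H_i=K_{\rho_i}$ and $z_i=z-\sum_{u\in\ch(i)}K_u$, so that $K_i=H_i(z_i)$. By the chain rule,
$$
\nabla K_i=H_i'(z_i)\nabla z_i+\theta_i,\qquad\mbox{where}\;\;\theta_i=(\nabla H_i)(z_i).
$$
The vector $\theta_i$ lies in the first copy of ${\mathbb K}^d$ if $\rho_i$ is a function of $\mu$, and in the second copy otherwise. It follows that
$$
E_i:={\rm span}_{\mathbb K}\{\nabla K_1,\ldots,\nabla K_i\}={\rm span}_{\mathbb K}\{\theta_1,\ldots,\theta_i\}=E_i'\oplus E_i'',
$$
where $E_i'$ and $E_i''$ are subspaces of the two copies. Put $V_l=(R_j(G)^l)_{j=1}^d$. Differentiating (8.1), we see that $\nabla G$ is a nonzero multiple of $(V_1,V_1)$. Moreover, $\nabla G\in E_s$ since $G=1/(z-K_W)$.

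\medskip
{\it Step 3. The decisive message.} Let $i\geq 1$ be the least index with $\nabla G\in E_i$, where $E_0=0$. By symmetry we may assume that $\rho_i$ is a function of $\nu$. Then $E_i'=E_{i-1}'$, and hence
$$
V_1\in E_{i-1}',\qquad V_1\notin E_{i-1}''.
$$
Choose a linear form on ${\mathbb K}^d$ which vanishes on $E_{i-1}''$ but not on $V_1$. After normalization, its coefficients $c_j$ give a derivation $Y=\sum_jc_jY_j$ of ${\mathbb K}$ with $YG=1$ and $YK_u=0$ for all $u<i$. In particular, $Yz_u=0$ for $u<i$.

Let $u<i$ and let $\rho_u$ be a function of $\mu$. The coefficients of $X_jH_u$ lie in ${\mathbb F}_0\otimes1$, so the chain rule gives $Y\theta_u=0$. Thus $E_{i-1}'$ is spanned by vectors which $Y$ annihilates, and it is invariant under $Y$. Since $R_j'=R_j^2$, we have $YV_l=lV_{l+1}$. Therefore $E_{i-1}'$ contains $V_1,\ldots,V_d$. The elements $R_j(G)$ are distinct and nonzero, so these vectors are linearly independent by the Vandermonde formula. Hence $d\leq\dim E_{i-1}'\leq s$, a contradiction. \epf

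\sect{Bibliography}

\noindent
[1] H. Abelson, Lower bounds on information transfer in distributed computations, {\it J. ACM} {\bf 27} (1980), 384-392.\\[3pt]
[2] L. Accardi, R. Lenczewski, R. Sa{\l}apata, Decompositions of the free product of graphs, {\it Infin. Dimens. Anal. Quantum Probab. Relat. Top.} {\bf 10} (2007), 303-334.\\[3pt]
[3] N.I. Akhiezer, {\it The classical moment problem}, Oliver and Boyd, Edinburgh, 1965.\\[3pt]
[4] S.T. Belinschi, H. Bercovici, A new approach to subordination results in free probability, {\it J. Anal. Math.} {\bf 101} (2007), 357-365.\\[3pt]
[5] E. Davis, D. Jekel, Z. Wang, Tree convolution for probability distributions with unbounded support, arXiv:2102.01214, 2021.\\[3pt]
[6] L. van den Dries, {\it Tame topology and o-minimal structures}, London Math. Soc. Lecture Note Series 248, Cambridge University Press, 1998.\\[3pt]
[7] D. Jekel, W. Liu, An operad of non-commutative independences defined by trees, {\it Dissertationes Math.} {\bf 553} (2020), arXiv:1901.09158.\\[3pt]
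[8] R. Lenczewski, Unification of independence in quantum probability, {\it Infin. Dimens. Anal. Quantum Probab. Relat. Top.} {\bf 1} (1998), 383-405.\\[3pt]
[9] R. Lenczewski, Decompositions of the free additive convolution, {\it J. Funct. Anal.} {\bf 246} (2007), 330-365. Statements are numbered as in arXiv:math/0608236.\\[3pt]
[10] R. Lenczewski, Decomposition of free cumulants, arXiv:2307.02281, 2023.\\[3pt]
[11] W. Liu, Relations between convolutions and transforms in operator-valued free probability, arXiv:1809.05789, 2018.\\[3pt]
[12] Z.-Q. Luo, J.N. Tsitsiklis, On the communication complexity of solving a polynomial equation, {\it SIAM J. Comput.} {\bf 20} (1991), 936-950.\\[3pt]
[13] H. Maassen, Addition of freely independent random variables, {\it J. Funct. Anal.} {\bf 106} (1992), 409-438.\\[3pt]
[14] N. Muraki, Monotonic convolution and monotonic L\'evy-Hin\v{c}in formula, preprint.\\[3pt]
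[15] A. Nica, Multi-variable subordination distributions for free additive convolution, {\it J. Funct. Anal.} {\bf 257} (2009), 428-463.\\[3pt]
[16] R. Speicher, R. Woroudi, Boolean convolution, in {\it Free Probability Theory}, Fields Inst. Commun. 12, AMS, 1997, 267-279.\\[3pt]
[17] D. Voiculescu, Addition of certain non-commuting random variables, {\it J. Funct. Anal.} {\bf 66} (1986), 323-346.\\[3pt]
[18] D. Voiculescu, K. Dykema, A. Nica, {\it Free random variables}, CRM Monograph Series 1, AMS, Providence, 1992.
\end{document}
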